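# When Can an Optimal Reverse Auction Be Learned? A Dichotomy for Truthful Bandits with Correlated Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A user buys answers from competing large language model (LLM) providers. Their costs are private, and their qualities must be learned from bandit feedback. We ask how quickly a truthful mechanism can approach the utility of the user-optimal auction when the costs are correlated. The answer depends on one property of the cost prior: whether the optimal auction always maximizes ironed virtual surplus. We call such priors *Myersonian*. For every finite prior with full support and any fixed number of query types, the minimax regret is $\tilde\Theta(\sqrt T)$ if the prior is Myersonian and $\tilde\Theta(T^{2/3})$ otherwise. The lower bound covers randomized mechanisms with unbounded payments, so no resampling procedure can remove it. The same property gives two further separations, which also hold for continuous priors. Under random qualities, it separates $O(\log^2T)$ from $\Omega(T^{1/3})$ regret. Against the best contract for the whole query sequence, it separates sublinear from linear regret.

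## 1 Introduction

A user who sends queries to LLM providers knows neither what a query costs them nor how well they will answer it. Patra, Damle, Padala and Gujar [1] proposed handling both unknowns in one mechanism, with the user's own expected utility as the objective. They subtract Myerson's virtual cost from each provider's reward, run a contextual multi-armed bandit (MAB) algorithm, and resample the bids to compute payments. Resampling is due to Babaioff, Kleinberg and Slivkins [2]. They used it to obtain $\tilde O(\sqrt T)$ regret in bandit auctions where deterministic truthful mechanisms need $\Omega(T^{2/3})$ [3, 4].

**Our Goal.** This recipe relies on independent costs. Providers buy the same hardware and electricity, so their costs are likely to be correlated. We determine the joint cost distributions for which *any* truthful mechanism can learn the optimal auction at the usual bandit rates.

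**Challenges.** With correlated costs, the optimal auction has no general formula. It solves a linear program whose incentive constraints tie different cost profiles together. A learner faces only one profile, and observes only the providers it hires there. A classification must relate this global program to local feedback, for every prior and any number of providers.

**Our Approach.** We call a prior *Myersonian* if, for all qualities, the optimal auction maximizes quality minus ironed conditional virtual cost. We prove that every other prior exhibits *withholding*: the optimal auction sometimes hires nobody, although it would hire provider 1 if provider 2 were worse. To imitate it, a learner must estimate the quality of provider 2 at cost profiles where hiring that provider is a clear loss. An exchange inequality shows that gains at other profiles cannot pay for this exploration.

**Our Contributions.** We consider three criteria, defined in Section 3.3. *Regret* compares the mechanism with the optimal auction for each query. *Average regret* is its mean for one repeated query with uniformly random qualities. *Bundled regret* compares the mechanism with the optimal contract for the entire query sequence.

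**Theorem 1 (Dichotomy).** *Fix a prior, the context dimension $d$, and an integer $K$. The best rates attainable by truthful mechanisms satisfy the following bounds.*

| Criterion | Priors | Myersonian | Not Myersonian |
|---|---|---|---|
| Worst-case regret, at most $K$ distinct contexts | finite | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(T^{2/3})$ |
| Worst-case regret, arbitrary contexts | finite | $\tilde O(T^{4/7})$; $\tilde\Theta(\sqrt T)$ if strict (Section 4.1) | $\tilde\Theta(T^{2/3})$ |
| Average regret | finite or continuous | $O(\log^2T)$ | $\Omega(T^{1/3})$; $\tilde\Theta(T^{1/3})$ if finite |
| Worst-case bundled regret, $d\ge2$ | finite or continuous | $\tilde O(T^{2/3})$ | $\Theta(T)$ |

*The upper bounds are attained by mechanisms that are truthful in every round, for every reward realization. The lower bounds assume only truthfulness of expected total utility.*

**First,** we characterize the non-Myersonian priors by withholding (Theorem 2), and give an explicit test for finite priors (Proposition 1). **Second,** we derive three lower bounds from withholding (Theorems 3–5). **Last,** we construct mechanisms that attain the upper bounds (Theorems 6 and 7).

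## 2 Related Work

**MABs and Mechanism Design.** The $T^{2/3}$ bounds in [3, 4] arise because payments depend on unobserved rewards. Resampling removes that obstacle for stochastic rewards [2] and, with the allocation rule of Hu and Simchi-Levi [5], for adversarial rewards. Our lower bounds would hold even if someone who knew the qualities computed the payments afterwards. Kandasamy et al. [6] prove a $T^{2/3}$ bound for a different task, in which welfare, seller utility and agent utilities must all track a VCG auction.

**Reverse Auctions with Learning.** Bhat et al. [7] and Patra et al. [1] optimize the buyer's utility through virtual costs. Chen, Feng and Zhao [8] study welfare with finitely many contexts. They obtain $\tilde O(T^{2/3})$ regret with exact truthfulness, $\tilde O(\sqrt T)$ with approximate truthfulness, and a lower bound for a restricted class of payment rules. They also identify gaps in the monotonicity proof of [1]. We use the model of [1], but none of its theorems.

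**Correlated Priors.** Crémer and McLean [9] extract the full surplus under interim participation constraints. We require participation for every profile of competing bids, as in [10–12]. Papadimitriou and Pierrakos [10] found the bipartite structure of the two-bidder problem, and Dobzinski, Fu and Kleinberg [11] studied the linear program for randomized auctions. Roughgarden and Talgam-Cohen [12] give sufficient conditions under which conditional virtual values describe the optimal auction. These papers do not consider learning qualities.

**Techniques.** Our dichotomy resembles the classification of partial-monitoring games by local observability [13]. Here the obstruction comes from incentive constraints, and the feedback is ordinary bandit feedback. Lemma 5 is a lattice argument in the style of Topkis [14]. The Cauchy–Schwarz step in Theorem 3 is modeled on the Modica–Mortola bound for phase transitions. The $\log^2T$ average rate for bandits without incentives is due to Lai [15].

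## 3 Preliminaries

Hidden constants may depend on the prior, and tildes hide logarithms. We write $\mathbb E[X;Z]=\mathbb E[X\mathbf 1_Z]$.

| Symbol | Description |
|---|---|
| $c$, $b$ | Cost profile and bid profile |
| $\Psi_i$, $\Phi_i$ | Conditional virtual cost and its ironed version |
| $\mathcal K$ | Monotone allocations for one query |
| $W(v)$ | Optimal utility at quality vector $v$ |
| $\overline W(v)$, $B^v$ | Maximum ironed virtual surplus, and the rule attaining it |

### 3.1 Model

**Costs and Bids.** There are $M\ge2$ providers and $T\ge2$ rounds. As in [1], token counts are constant, so provider $i$ has one private cost $c_i$ per query. The profile $c$ is drawn once from a known prior $F$ on $C=\prod_iC_i\subset(0,1)^M$. We consider two kinds of prior.

- A *finite* prior has finite sets $C_i$ and a mass function $f$ that is positive on $C$.
- A *continuous* prior has compact intervals $C_i$ and a density $f$ that is continuous and positive on $C$.

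Let $\bar c_i=\max C_i$, and let $\underline c>0$ be the smallest possible cost of any provider. Each provider submits one bid $b_i\in C_i$ at the start.

**Queries and Rewards.** In round $t$ the mechanism sees a context $x_t\in[0,1]^d$ and selects $I_t\in\{0,\dots,M\}$, where $0$ means no purchase. If $I_t=i\ge1$, it observes a reward $r_{i,t}\in[0,1]$. Rewards are independent, with means $v_{i,t}=\theta_i^\top x_t\in[0,1]$ for unknown $\theta_i\in[0,1]^d$. Write $\mathbf v_t=(v_{1,t},\dots,v_{M,t})$. An *instance* specifies the contexts and reward distributions. The instance and the table of all rewards are independent of $c$.

**Utilities.** A provider's utility is its payments minus its incurred costs. The user's utility $u_0$ is total reward minus total payments.

**Definition 1.** A mechanism is *truthful* if, in every instance and for every $b_{-i}$, bidding $c_i$ maximizes provider $i$'s expected total utility and makes it nonnegative.

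It is *strongly truthful* if, for every context sequence, reward table and $b_{-i}$, bidding $c_i$ maximizes the utility of each round in expectation over the mechanism's coins alone, and never yields negative realized utility. This corresponds to EPIC and EPIR in [1].

### 3.2 Optimal Reverse Auction

Let $F_i(\cdot\mid c_{-i})$ and $f_i(\cdot\mid c_{-i})$ be the conditional distribution function and density (or mass function). For continuous and finite priors respectively, the conditional virtual cost is

$$\Psi_i(c)=c_i+\frac{F_i(c_i\mid c_{-i})}{f_i(c_i\mid c_{-i})},\qquad \Psi_i(c)=c_i+(c_i-c_i^-)\frac{F_i(c_i^-\mid c_{-i})}{f_i(c_i\mid c_{-i})}.$$

Here $c_i^-$ is the next lower type, and $\Psi_i=c_i$ at the lowest type. Let $s^\uparrow$ be the least element of $C_i$ that is at least $s$. We use two standard results of Myerson [16], applied separately for each $c_{-i}$.

**Fact 1 (Payments).** *Let $a(b)$ and $p(b)$ be provider $i$'s expected allocation and payment. Truthfulness implies that $a$ is nonincreasing in $b_i$ and*

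$$p(b)\ge b_i\,a(b)+\int_{b_i}^{\bar c_i}a(s^\uparrow,b_{-i})\,ds.\tag{1}$$

*Conversely, a nonincreasing allocation with equality in (1) is truthful. The mean of the right side under $F$ is $\mathbb E[a\Psi_i]$.*

To iron, fix $c_{-i}$ and let $H$ be the curve with $H(0)=0$ and $H(q)=qc_i$ at $q=F_i(c_i\mid c_{-i})$. For finite priors, interpolate linearly. The *ironed virtual cost* $\Phi_i(c)$ is the slope at $q$ of the convex envelope of $H$, taking the left slope for finite priors. Let $\Lambda_i(c)\ge0$ be the height of $H$ above its envelope at $q$.

**Fact 2 (Ironing).** *The function $\Phi_i$ is bounded, at least $\underline c$, and nondecreasing in $c_i$. If $a$ is bounded and nonincreasing in $c_i$, then*

$$S_i(a):=\mathbb E[a(\Psi_i-\Phi_i)]\ge0.$$

*Equality holds if, for each $c_{-i}$, $a$ is a function of $\Phi_i$. For finite priors, let $c'$ be obtained from $c$ by raising $c_i$ one step. Then*

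$$S_i(a)=\sum_{c:\,c_i<\bar c_i}\Pr(c_{-i})\,\Lambda_i(c)\,\bigl(a(c)-a(c')\bigr),\tag{2}$$

*and $\Lambda_i(c)>0$ implies $\Phi_i(c)=\Phi_i(c')$.*

For continuous priors, $\Phi_i$ is continuous on $C$. Indeed, $H'$ is jointly continuous in $(q,c_{-i})$, and ironing preserves continuity and is nonexpansive in the supremum norm.

Let $\mathcal K$ consist of the maps $A:C\to[0,1]^M$ such that each $A_i$ is nonincreasing in $c_i$ and $\sum_iA_i\le1$ almost surely. We identify maps that agree almost surely. For $v\in\mathbb R^M$, define

$$V(A;v)=\mathbb E\sum_iA_i(v_i-\Psi_i),\qquad W(v)=\max_{A\in\mathcal K}V(A;v).$$

The maximum exists because $\mathcal K$ is closed, bounded and convex in $L^2$, hence weakly compact. The function $W$ is convex and 1-Lipschitz in the maximum norm.

By Fact 1, $W(v)$ is the supremum of the user's utility over truthful auctions for one query with known qualities $v$. The null sets cause no difficulty. For a continuous prior, average $A((1-\eta)c+\eta U)$ over $U$ uniform on $C$. The result is monotone, is feasible everywhere, and converges to $A$ in $L^1$ as $\eta\to0$.

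Set $v_0=\Phi_0=0$. Let $B^v$ be the rule that selects the option $i\in\{0,\dots,M\}$ maximizing $v_i-\Phi_i(c)$, with ties going to the smallest index. Let $B_i^v(c)$ indicate that it selects $i$, and put $\overline W(v)=\mathbb E\max_{i\ge0}(v_i-\Phi_i)$. Every $A\in\mathcal K$ satisfies

$$V(A;v)=\mathbb E\sum_iA_i(v_i-\Phi_i)-\sum_iS_i(A_i)\le\overline W(v).\tag{3}$$

Call provider $i$ *idle* if $v_i<\underline c$. Idle providers affect none of $W$, $\overline W$ and $B^v$. If at most one provider is not idle, Fact 2 shows that $B^v$ is optimal and $W(v)=\overline W(v)$.

### 3.3 Stochastic and Unknown Rewards

The *regret* of a mechanism in an instance is

$$R_T=\sum_tW(\mathbf v_t)-\mathbb E u_0,$$

where the expectation includes $c\sim F$. In the *single-query instance* $v$, the context never changes and rewards are Bernoulli with means $v$. The *average regret* is the mean of $R_T$ over these instances, with $v$ uniform on $[0,1]^M$.

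Let $\mathrm{OPT}$ be the supremum of $\mathbb E u_0$ over truthful mechanisms that are told the entire instance in advance. The *bundled regret* is $\mathrm{OPT}-\mathbb E u_0$.

Suppose a truthful mechanism selects $i$ in round $t$ with probability $a_{i,t}(c)$. Facts 1 and 2, applied to $\sum_ta_{i,t}$, give

$$\mathbb E u_0\le\sum_{t,i}\mathbb E[a_{i,t}(v_{i,t}-\Psi_i)]\le\sum_{t,i}\mathbb E[a_{i,t}(v_{i,t}-\Phi_i)].\tag{4}$$

Consequently $\sum_tW(\mathbf v_t)\le\mathrm{OPT}\le\sum_t\overline W(\mathbf v_t)$.

## 4 Our Approach

### 4.1 Myersonian Priors

**Definition 2.** A prior is *Myersonian* if $W(v)=\overline W(v)$ for all $v\in[0,1]^M$.

For these priors, regret and bundled regret coincide. The next lemma shows that the property can be checked two providers at a time.

**Lemma 1.** *Suppose $W(v)=\overline W(v)$ for every $v\in[0,1]^M$ with at most two nonzero coordinates. Then, for every $v\in(-\infty,1]^M$ and every $i$, $B_i^v$ is nonincreasing in $c_i$ and $S_i(B_i^v)=0$. In particular, the prior is Myersonian.*

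*Proof.* Let $\mathcal Z_i$ be the set of indicator functions that have $S_i=0$ and agree almost surely with a function nonincreasing in $c_i$. This set is closed under pointwise limits. It is also closed under minima, because

$$S_i(\min(a,a'))+S_i(\max(a,a'))=S_i(a)+S_i(a')$$

and both terms on the left are nonnegative.

First let $v\le\mathbf 1$ have at most two non-idle providers, so that $W(v)=\overline W(v)$. If ties in $B^v$ have probability zero, equality in (3) forces an optimal $A$ to equal $B^v$ almost surely and to satisfy $S_i(A_i)=0$. Thus $B_i^v\in\mathcal Z_i$.

In general, $B^v$ is the pointwise limit of $B^{v-\eta}$ as $\eta\to0$ with $0<\eta_1<\dots<\eta_M$. For almost every $\eta$, ties have probability zero. So again $B_i^v\in\mathcal Z_i$.

For arbitrary $v\le\mathbf 1$, let $v^{ij}$ keep coordinates $i,j$ and set the others to zero. Then $B_i^v=\min_{j\ne i}B_i^{v^{ij}}\in\mathcal Z_i$.

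It remains to prove monotonicity everywhere for continuous priors. Suppose it fails at a pair $c,c'$. For small $\eta$ as above, $B^{v-\eta}$ makes the same selections at $c$ and $c'$, with no ties. By continuity of $\Phi$, these selections persist in neighborhoods of both points. This contradicts $B_i^{v-\eta}\in\mathcal Z_i$. ∎

For finite priors, put $\varphi_j=\min(\Phi_j,1)$. A *step* of provider $i$ is a pair $(c,c')$ in which $c'$ raises $c_i$ to the next type and $\varphi_i(c')<1$. For a step, let $\delta_j=\varphi_j(c')-\varphi_j(c)$, with $\delta_0=0$.

**Proposition 1.** *A finite prior is Myersonian if and only if every step of every provider $i$ satisfies:*

1. *$\delta_i\ge\delta_j$ for all $j\in\{0,\dots,M\}$;*
2. *$\delta=0$ whenever $\Lambda_i(c)>0$.*

*Proof.* By Lemma 1 and (3), the prior is Myersonian exactly when $B_i^v$ is monotone with $S_i(B_i^v)=0$ for all $i$ and $v\in[0,1]^M$. Replacing $\Phi$ by $\varphi$ does not change these rules. Adjacent pairs with $\varphi_i(c')=1$ impose no condition: $i$ never wins at $c'$, and if $\Lambda_i(c)>0$ it never wins at $c$ either.

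Condition 1 gives monotonicity, and condition 2 gives $S_i=0$ by (2).

Conversely, take $v=\varphi(c')+\eta e_i$ with small $\eta>0$. Provider $i$ wins at $c'$, so it wins at $c$. Hence $\delta_i+\eta\ge\delta_j$, which proves condition 1. If $\Lambda_i(c)>0$, then (2) forces $B_i^v(c)=B_i^v(c')$ for all $v$. Exchanging the roles of $c$ and $c'$ gives $\delta_i\le\delta_j$. So all coordinates of $\delta$ equal $\delta_0=0$. ∎

Call a finite Myersonian prior *strict* if every step has either $\delta=0$ or $\delta_i>\delta_j$ for all $j\in\{0,\dots,M\}\setminus\{i\}$. Every finite independent prior is strict, since there $\delta=\delta_ie_i$.

### 4.2 Monotone MAB Algorithms

Under correlation, one bid changes every provider's virtual cost. Monotonicity of a bandit algorithm in an arm's own cost is therefore not enough, and we use a stronger property.

A *score rule* selects according to $B^{s_t}(b)$ in each round, where $s_t\in[0,1]^M$ depends on the contexts and reward table but not on the bids. The scores may involve unobserved rewards, provided the selection can be computed from the observed ones.

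Algorithm 1 is such a rule. Its designated rounds and nested intervals are adapted from the monotone allocation rule of [2]. Put $w_0=1$ and $w_n=2\sqrt{(\ln T)/n}$.

> **Algorithm 1** (one copy for each distinct context)
>
> Initially every provider is active and has interval $[L_i,U_i]=[0,1]$. At the $\tau$-th occurrence of the context:
>
> 1. Designate provider $j=1+(\tau\bmod M)$. Set $s_j=U_j$, and $s_i=L_i$ for $i\ne j$.
> 2. Among option $0$ and the active providers, select the maximizer of $s_i-\Phi_i(b)$, where $s_0=0$. Ties go to the smallest index.
> 3. If $j$ is not selected, deactivate it permanently.
> 4. If $j$ is selected, let $\bar r$ be its mean reward over its $n$ designated rounds so far. Intersect $[L_j,U_j]$ with $[\bar r-w_n/2,\bar r+w_n/2]$, unless the intersection is empty.

**Lemma 2.** *Algorithm 1 is a score rule. With probability at least $1-2/T$, its scores at every occurrence $\tau$ of every context are within $w_{\lfloor(\tau-1)/M\rfloor}$ of the true qualities.*

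*Proof.* Consider an ideal process that reads the reward table and performs the update in step 4 at every designated round, whoever is selected. Its scores do not depend on $b$.

Suppose option $k$ beats $j$ in a round designated for $j$. The intervals are nested, so later ideal scores of $j$ are no higher and those of $k$ are no lower. Hence $j$ never wins again under the ideal scores. By induction, the active providers hold their ideal intervals, and step 2 selects the winner under the ideal scores.

There are $T$ ideal updates. By Hoeffding's inequality, each new interval misses the true quality with probability at most $2/T^2$. ∎

For arbitrary contexts we use standard selective sampling [17].

**Lemma 3.** *Let $\varepsilon\in(0,1]$, and fix a sequence of at most $T$ contexts. An online procedure that looks only at the contexts can mark $\tilde O(Md/\varepsilon^2)$ rounds, each for one provider, with the following guarantee. The marked rewards yield estimates $\hat v_{i,t}\in[0,1]$ that, with probability at least $1-2/T$, are within $\varepsilon$ of $v_{i,t}$ for all $i$ and all unmarked rounds $t$.*

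*Proof.* Let $\beta=\varepsilon/(1+\sqrt{\ln(MT)})$. Let $G_i=I/d+\sum_sx_sx_s^\top$, summed over earlier rounds marked for $i$. Mark round $t$ for the first $i$ with $x_t^\top G_i^{-1}x_t>\beta^2$, if there is one.

Each mark multiplies $\det(dG_i)$ by more than $1+\beta^2$. This determinant starts at $1$ and never exceeds $(1+dT)^d$, which bounds the number of marks.

In an unmarked round, estimate $v_{i,t}$ by $x_t^\top G_i^{-1}\sum_sr_{i,s}x_s$. The bias is $|x_t^\top G_i^{-1}\theta_i|/d\le\beta$. The coefficients of the rewards are deterministic, and their squares sum to at most $\beta^2$. Apply Hoeffding's inequality and a union bound, then clip the estimates to $[0,1]$. ∎

### 4.3 Resampling Procedure

We use the recursive resampling of [2], written here for procurement.

**Lemma 4.** *Suppose that, for every context sequence, reward table and round, an allocation rule selects $i$ with probability $a_{i,t}(b)$ nonincreasing in $b_i$. Then some strongly truthful mechanism has*

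$$\mathbb E u_0\ge\sum_{t,i}\mathbb E[a_{i,t}(v_{i,t}-\Psi_i)]-O(1).$$

*Proof.* Let $\mu=1/(MT)$. Independently for each provider, start from $y=b_i$. With probability $1-\mu$, stop. Otherwise replace $y$ by $(y+U(\bar c_i-y))^\uparrow$, with $U$ uniform on $[0,1]$, and repeat. Run the allocation rule on the final values. For each query it serves, pay provider $i$ its bid, plus $(\bar c_i-b_i)/\mu$ if at least one replacement occurred for $i$.

For fixed coins the final value is nondecreasing in $b_i$, so the expected allocation remains monotone. If the first replacement is $s^\uparrow$, the process continues as if the bid had been $s^\uparrow$. Thus (1) holds with equality in every round, and every payment covers the bid. Finally, no bid changes with probability at least $1-1/T$, and $\Psi$ is bounded. ∎

For a Myersonian prior, Lemma 1 shows that each round of a score rule is monotone and has $S_i=0$. Lemma 4 then gives a strongly truthful mechanism with

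$$R_T\le\mathbb E\sum_t\mathrm{gap}_t+O(1),\qquad \mathrm{gap}_t=\max_{j\ge0}(v_{j,t}-\Phi_j)-(v_{I_t,t}-\Phi_{I_t}).\tag{5}$$

For a score rule, $\mathrm{gap}_t\le2\|s_t-\mathbf v_t\|_\infty$. Bound (5) holds for any other rule whose rounds are monotone with $S_i=0$. In particular, it permits rounds whose selection ignores the bids.

## 5 Theoretical Analysis

### 5.1 Structure of Non-Myersonian Priors

Suppose $F$ is not Myersonian. By Lemma 1, we can number the providers so that $W\ne\overline W$ somewhere on the square where only $v_1$ and $v_2$ are nonzero.

Throughout Sections 5.1 and 5.2, all other providers have fixed idle qualities, and we write $v=(v_1,v_2)$. Define the loss

$$\mathcal L(A;v)=W(v)-V(A;v).$$

Let $D\subset\mathbb R^2$ be the set where $W$ is differentiable. Its complement has measure zero.

**Lemma 5 (Exchange).** *Let $v'=v+(-h_1,h_2)$ with $h_1,h_2\ge0$. For all $A,A'\in\mathcal K$,*

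$$\mathcal L(A;v)+\mathcal L(A';v')\ge h_1\,\mathbb E(A_1'-A_1)_++h_2\,\mathbb E(A_2-A_2')_+.\tag{6}$$

*For $v\in D$ there is a unique optimal allocation $A^v$. It is $\{0,1\}$-valued and satisfies $\mathbb EA_i^v=\partial_iW(v)$ for $i=1,2$. On $D$, the map $v\mapsto A^v$ is continuous in $L^1$, and $A_1^v$ is nondecreasing in $v_1$.*

*Proof.* Removing an allocation to an idle provider reduces the loss, so assume there is none. Define

$$P=(\max(A_1,A_1'),\ \min(A_2,A_2')),\qquad P'=(\min(A_1,A_1'),\ \max(A_2,A_2')).$$

Both belong to $\mathcal K$. Since $P+P'=A+A'$, the virtual costs cancel in

$$V(P;v)+V(P';v')-V(A;v)-V(A';v').$$

What remains is exactly the right side of (6). The bounds $V(P;v)\le W(v)$ and $V(P';v')\le W(v')$ now prove (6).

If $A$ is optimal at $v\in D$, then $\mathbb EA$ is a subgradient of $W$, so it equals $\nabla W(v)$. If $A'$ is also optimal at $v$, then so are $P$ and $P'$. They have equal means, which forces $A=A'$.

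The allocation $A^v$ is the average over $u\in(0,1)$ of

$$(\mathbf 1[A_1^v>u],\ \mathbf 1[A_2^v>1-u])\in\mathcal K.$$

Almost all of these are optimal, so uniqueness makes $A^v$ integral.

If $v^n\to v$ within $D$, every weak limit point of $A^{v^n}$ is optimal at $v$. Hence $A^{v^n}\to A^v$ weakly, and

$$\mathbb E|A_i^{v^n}-A_i^v|=\mathbb E[A_i^{v^n}(1-2A_i^v)]+\mathbb EA_i^v\to0.$$

Monotonicity in $v_1$ follows from (6) with both losses zero. ∎

**Theorem 2 (Withholding).** *After possibly exchanging providers 1 and 2, there exist $v^*\in D\cap(0,1)^2$, $\sigma>0$, and a set $Z\subset C$ of probability $\rho>0$ on which*

$$A^{v^*}=0\qquad\text{and}\qquad v_1^*-\Phi_1\ge\sigma.$$

*Proof.* The function $\overline W-W$ is Lipschitz and nonnegative. It vanishes on both axes and is positive on some open subset of the square.

Integrate its derivative along lines of direction $(1,1)$, starting from the axes. By Fubini's theorem, there is a point $v^*\in(0,1)^2$ at which both functions are differentiable and

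$$(\partial_1+\partial_2)\overline W(v^*)>(\partial_1+\partial_2)W(v^*).$$

The left side is the probability that $B^{v^*}$ buys, because $\mathbb EB^{v^*}$ is a subgradient of $\overline W$. The right side is the probability that $A^{v^*}$ buys. Since $A^{v^*}$ is integral, with positive probability it buys nothing while $v_i^*>\Phi_i$ for some $i\in\{1,2\}$. Choose an $i$ for which this has positive probability, and take $\sigma$ small. ∎

By (3), withholding cannot occur under a Myersonian prior. It therefore characterizes the non-Myersonian priors.

### 5.2 Regret Lower Bounds

Fix a truthful mechanism. In the single-query instance $v$, let $\alpha_i^v(c)$ be the expected fraction of rounds given to $i$ at profile $c$. By Fact 1 and (4), $\alpha^v\in\mathcal K$ and the regret is at least $T\ell(v)$, where $\ell(v)=\mathcal L(\alpha^v;v)$.

Choose $h>0$ with $2h<\underline c$, $4h<v_2^*$ and $v_1^*+h<1$. By continuity of $A^v$, we can also require

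$$\mathbb E[A_1^v;Z]\le\rho/2\quad\text{for all }v\in D\text{ with }\|v-v^*\|_\infty\le2h.$$

Let $Q=[v_1^*,v_1^*+h]\times[h,v_2^*-h]$. Let $Q^-$ and $Q^+$ be its bottom and top squares of side $h$. On $Q^-\cap D$, provider 2 is idle, so $A^v=B^v$ and $A_1^v=1$ on $Z$. On $Q^+\cap D$, we have $\mathbb E[A_1^v;Z]\le\rho/2$.

For $v\in Q$ and $\eta>0$, apply (6) to $\alpha^v$ together with the optimal allocation at $v+\eta e_1$, at $v-\eta e_1$, and at $v^*$, in turn. Whenever the comparison point lies in $D$, we obtain

$$\ell(v)\ge\eta\,\mathbb E(\alpha_1^v-A_1^{v+\eta e_1})_+,\tag{7}$$

$$\ell(v)\ge\eta\,\mathbb E(A_1^{v-\eta e_1}-\alpha_1^v)_+,\tag{8}$$

$$\ell(v)\ge h\,\mathbb E[\alpha_2^v;Z].\tag{9}$$

Inequalities (7) and (8) force a good mechanism to track $A_1^v$, which depends on $v_2$. Inequality (9) charges it for every observation of provider 2 on $Z$. The next lemma, a form of the Cramér–Rao inequality, shows that tracking requires those observations.

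**Lemma 6.** *For $v\in Q$ and every $c$,*

$$|\partial_2\alpha_1^v(c)|^2\le\frac{2T}{h}\,\alpha_1^v(c)\bigl(1-\alpha_1^v(c)\bigr)\,\alpha_2^v(c).$$

*Proof.* At fixed $c$ there are finitely many histories of selections and rewards. The logarithmic derivative in $v_2$ of a history's probability is

$$Y=\sum_{t:I_t=2}\frac{r_{2,t}-v_2}{v_2(1-v_2)}.$$

This is a sum of martingale differences. Hence $\mathbb EY=0$ and

$$\mathbb EY^2=\frac{T\alpha_2^v}{v_2(1-v_2)}\le\frac{2T\alpha_2^v}{h}.$$

Let $X\in[0,1]$ be the fraction of rounds given to provider 1. Then $\partial_2\alpha_1^v=\operatorname{Cov}(X,Y)$ and $\operatorname{Var}X\le\alpha_1^v(1-\alpha_1^v)$. Apply Cauchy–Schwarz. ∎

**Theorem 3.** *For every non-Myersonian prior, every truthful mechanism has average regret $\Omega(T^{1/3})$.*

*Proof.* Put

$$J=\int_Q\ell(v)\,dv,\qquad e=\int_Q\mathbb E|\alpha_1^v-A_1^v|\,dv.$$

For almost every $v$, we have $A_1^{v-\eta e_1}\le A_1^v\le A_1^{v+\eta e_1}$. Therefore

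$$|\alpha_1^v-A_1^v|\le(\alpha_1^v-A_1^{v+\eta e_1})_++(A_1^{v-\eta e_1}-\alpha_1^v)_++\bigl(A_1^{v+\eta e_1}-A_1^{v-\eta e_1}\bigr).$$

The last term has mean $\partial_1W(v+\eta e_1)-\partial_1W(v-\eta e_1)$. Since $0\le\partial_1W\le1$, its integral over $Q$ telescopes to at most $2\eta$. With (7) and (8), this gives $e\le2J/\eta+2\eta$ for all $\eta>0$. Thus $e\le4\sqrt J$.

Let $g(v)=\mathbb E[\alpha_1^v;Z]$. The properties of $Q^-$ and $Q^+$ imply

$$\frac{h^2\rho}{2}-e\le\int_{Q^-}g-\int_{Q^+}g\le h\int_Q\mathbb E\bigl[|\partial_2\alpha_1^v|;Z\bigr]\,dv.$$

Because $A_1^v$ is integral, $\alpha_1^v(1-\alpha_1^v)\le|\alpha_1^v-A_1^v|$. Lemma 6, Cauchy–Schwarz and (9) bound the right side by

$$h\cdot\sqrt{2T/h}\cdot\sqrt e\cdot\sqrt{J/h}=\sqrt{2TeJ}.$$

It follows that

$$h^2\rho/2\le4J^{1/2}+\sqrt{8T}\,J^{3/4},$$

so $J=\Omega(T^{-2/3})$. The constants do not depend on the idle qualities. Integrating $TJ$ over $(v_3,\dots,v_M)\in[0,\underline c)^{M-2}$ proves the theorem. ∎

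**Theorem 4.** *For every finite non-Myersonian prior, every truthful mechanism has regret $\Omega(T^{2/3})$ in some single-query instance. Every strongly truthful mechanism has worst-case regret $\Omega(d^{1/3}T^{2/3})$ when $T/d$ is sufficiently large.*

*Proof.* Take $Z$ to be a single profile $c^*$, and choose $h$ accordingly. The function $W$ is piecewise affine. So there are finitely many lines containing the complement of $D$, and $A^v$ is constant on each cell of their arrangement.

Choose $u\in[v_1^*,v_1^*+h]$ such that $\{v_1=u\}$ is not one of these lines. Along this vertical line, $A_1^v(c^*)$ equals $1$ in $Q^-$ and $0$ in $Q^+$. Hence there is a height $s\in(h,v_2^*-h)$ such that it equals $1$ just below $s$ and $0$ just above.

Let $v^\pm=(u,s\pm\varepsilon)$. No line of the arrangement through $(u,s)$ is vertical. Thus there is $\kappa>0$ such that, for all small $\varepsilon$, the point $v^\pm\pm\kappa\varepsilon e_1$ lies in the same cell as $v^\pm$.

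Let $R$ be the supremum of the regret over single-query instances. By (7) and (8),

$$\alpha_1^{v^+}(c^*)\le\frac{R}{\kappa\rho\varepsilon T},\qquad 1-\alpha_1^{v^-}(c^*)\le\frac{R}{\kappa\rho\varepsilon T}.$$

On the segment between $v^-$ and $v^+$, (9) gives $T\alpha_2^v(c^*)\le R/(h\rho)$. Integrating Lemma 6 along this segment yields

$$1\le\frac{2R}{\kappa\rho\varepsilon T}+\frac{\varepsilon}{h}\sqrt{\frac{2R}{\rho}}.$$

Taking $\varepsilon=T^{-1/3}$ proves that $R=\Omega(T^{2/3})$.

For the second claim, present the contexts $e_1,\dots,e_d$ in consecutive blocks of length at least $\lfloor T/d\rfloor$. Once the qualities in earlier blocks are fixed, the next block is a truthful single-query mechanism whose coins include the earlier rewards. Choose hard qualities for each block in turn. Each block contributes $\Omega((T/d)^{2/3})$. ∎

**Theorem 5.** *For every non-Myersonian prior, every truthful mechanism has worst-case bundled regret $\Omega(T)$. This holds with $d=2$, even if the mechanism knows $\theta$.*

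*Proof.* Let $\theta_1=e_1$, $\theta_2=e_2$, and $\theta_i=0$ otherwise. Fix an integer $m\ge8/(\sigma\rho)$, and put $n=\lfloor T/(2m+1)\rfloor$. Consider two instances.

- In instance I, every context is $v^*$.
- In instance II, the first $n$ contexts are $v^*$. For each $i\in\{1,2\}$ and $k\in\{1,\dots,m\}$, a block $(i,k)$ of $n$ contexts $(k/m)e_i$ follows. Any remaining contexts are zero.

Let $p$ be the expected fraction of the first $n$ rounds in which the mechanism buys, conditional on $c\in Z$. It is the same in both instances.

Suppose $p\ge1/2$. For $T\ge2m+1$, the average allocation in instance I lies in

$$\Bigl\{A\in\mathcal K:\ \mathbb E\Bigl[\sum_iA_i;Z\Bigr]\ge\frac{\rho}{4(2m+1)}\Bigr\}.$$

This set is weakly compact, does not depend on $T$, and excludes the unique optimum $A^{v^*}$. The loss on it is therefore bounded away from zero, and the bundled regret is $\Omega(T)$.

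Suppose $p<1/2$. By (4), the mechanism's utility in instance II is at most

$$\sum_t\overline W(\mathbf v_t)-n\sigma\rho/2.$$

We construct a better contract. Allocate the first $n$ queries by $B^{v^*}$. For $i=1,2$, let $k_i=\lceil m\Phi_i(c)\rceil$. Give provider $i$ every block $(i,k)$ with $k>k_i$. If $k_i\le m$, also give it block $(i,k_i)$ exactly when it did not win the first $n$ queries.

If $k_i>m$, provider $i$ cannot have won the first queries. In all cases, then, it serves $n(m-k_i+1)_+$ queries. This is a nonincreasing function of $\Phi_i$. By Facts 1 and 2, the allocation has truthful payments for which (4) is an equality.

The contract maximizes ironed virtual surplus except on the skipped blocks $(i,k_i)$, where it loses less than $1/m$ per query. Hence

$$\mathrm{OPT}\ge\sum_t\overline W(\mathbf v_t)-2n/m,$$

and the bundled regret is at least $n\sigma\rho/4$. ∎

### 5.3 Regret Upper Bounds

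**Theorem 6.** *Let $F$ be Myersonian. Strongly truthful mechanisms attain:*

1. *regret $O(\sqrt{MKT\ln T})$ with at most $K$ distinct contexts, and average regret $O(M^2\ln^2T)$;*
2. *regret $\tilde O(d^{3/7}T^{4/7})$ with arbitrary contexts, if $F$ is finite and $T\ge d$;*
3. *regret $\tilde O(Md\sqrt T)$ with arbitrary contexts, if $F$ is finite and strict.*

*For finite $F$, every truthful mechanism has regret $\Omega(\sqrt T)$ in some single-query instance.*

*Proof.* All failure events below have probability $O(1/T)$ and contribute $O(1)$.

**Part (1).** Use Algorithm 1. By Lemma 2, the gap at occurrence $\tau$ of a context is at most $2\min(1,w_n)$, where $n=\lfloor(\tau-1)/M\rfloor$. Summing in (5) and applying Cauchy–Schwarz over contexts gives the first bound.

In a single-query instance, a positive gap requires the two best options to be within $2w_n$ of each other. Then some provider $i$ satisfies

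$$\Bigl|v_i-\Phi_i-\max_{j\ge0,\,j\ne i}(v_j-\Phi_j)\Bigr|\le2w_n.$$

For uniform $v$, this has probability at most $4Mw_n$. Each $n$ accounts for at most $M$ rounds, so the average regret is $O(M^2\sum_{n\le T}w_n^2)=O(M^2\ln^2T)$.

**Part (2).** Apply Lemma 3 with accuracy $\Delta$, and hire the marked provider in each marked round. In every other round, set

$$[L_i,U_i]=[\hat v_i-\Delta,\hat v_i+\Delta]\cap[0,1].$$

Let $s^j$ be the vector with $U_j$ in coordinate $j$ and $L_i$ elsewhere. Call $j$ a *candidate at $c$* if $B^{s^j}$ selects $j$ at $c$. Group these rounds by the set of pairs $(j,c)$ for which $j$ is a candidate at $c$. The grouping does not depend on the bids, and there are at most $2^{M|C|}$ groups.

Within each group, run another copy of Lemma 3 with accuracy $\varepsilon$. If this copy marks a round for $j$, use the scores $s^j$. Otherwise use its estimates, clipped to the intervals $[L_i,U_i]$.

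These scores are defined from the reward table and do not depend on the bids. The selection can nevertheless be computed at the actual bids $b$. A candidate at $b$ wins every round of the group marked for it, so its estimate is available. A noncandidate cannot win under any scores in the intervals, so its estimate is not needed.

Conditional on the rewards marked by the first copy, the groups are fixed, so Lemma 3 applies to each group. By (5), the regret is

$$\tilde O\bigl(d\Delta^{-2}+d\Delta\varepsilon^{-2}+\varepsilon T\bigr).$$

Take $\Delta=(d/T)^{2/7}$ and $\varepsilon=(d/T)^{3/7}$.

**Part (3).** Choose $\gamma\in(0,1]$ such that $\delta_i\ge\delta_j+\gamma$ for every step of every provider $i$ with $\delta\ne0$, and every $j\ne i$. Apply Lemma 3 with accuracy $\gamma/6$, again hiring the marked provider in marked rounds.

In an unmarked round, shortlist the options $j\ge0$ with $\varphi_j(b)<1$ for which $\hat v_j-\varphi_j(b)$ is within $\gamma/3$ of the maximum. Select from the shortlist using OFUL [18], with rewards $r_{j,t}-\varphi_j(b)$. OFUL has regret $\tilde O(k\sqrt T)$ for $k$-dimensional linear bandits with bounded rewards and changing action sets. Here $k=Md+1$. When the estimates are accurate, the shortlist contains a best option, so the total gap is $\tilde O(Md\sqrt T)$.

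It remains to verify the conditions for (5). Let $c'$ raise $c_i$ to the next type, and consider the unmarked rounds.

- If $\varphi_i(c')=1$, then $i$ is never selected at $c'$.
- If $\varphi(c)=\varphi(c')$, the two runs are identical.
- Otherwise, whenever $i$ is shortlisted at $c'$, it leads every other option at $c$ by at least $2\gamma/3$. It is then the only option shortlisted at $c$.

Thus each round is monotone. If $\Lambda_i(c)>0$, then either the runs are identical by Proposition 1, or $\varphi_i=1$ at both profiles. So $S_i=0$ by (2).

**Lower bound.** Take a profile $c$ at which provider 1 has its lowest type, so that $\Phi_1(c)=c_1$. Let $v_1=c_1\pm\varepsilon$, and let all other qualities be zero. By (4), the two regrets are at least $f(c)\varepsilon T(1-\alpha^+)$ and $f(c)\varepsilon T\alpha^-$, where $\alpha^\pm$ is provider 1's expected share at $c$. If $\varepsilon$ is a small multiple of $T^{-1/2}$, Pinsker's inequality gives $|\alpha^+-\alpha^-|\le1/2$. One of the regrets is therefore $\Omega(\sqrt T)$. ∎

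**Theorem 7.** *For every prior and $T\ge Md$, a strongly truthful mechanism has regret $\tilde O((Md)^{1/3}T^{2/3})$. For every finite prior, a strongly truthful mechanism has average regret $\tilde O(T^{1/3})$.*

*Proof.* Apply Lemma 3 with accuracy $\varepsilon$, hiring the marked provider in marked rounds. In other rounds, round $\hat v$ to multiples of $1/T$, and use a monotone allocation within $1/T$ of optimal for that vector. The estimates do not depend on the bids, so Lemma 4 applies. Each marked round loses $O(1)$, and each other round loses at most $2\varepsilon+O(1/T)$. Take $\varepsilon=(Md/T)^{1/3}$.

For a finite prior, finitely many hyperplanes contain all nondifferentiability points of $W$. In a single-query instance, hire the providers in cycles, ignoring the bids. After cycle $n$, stop if the box of radius $w_n/2$ around the empirical means misses all these hyperplanes, or if $n=N:=\lceil T^{2/3}\rceil$. Then use an optimal allocation for the empirical means, with payments from Lemma 4.

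Except with probability $O(1/T)$, all these boxes contain $v$. The box at cycle $n$ can then meet a hyperplane only if $v$ is within $w_n$ of one. For uniform $v$, this has probability $O(w_n)$. If the final box misses the hyperplanes, the chosen allocation is exactly optimal. Otherwise it loses $O(w_N)$ per round. The average regret is therefore

$$O\Bigl(\sum_{n=0}^{N}w_n+Tw_N^2\Bigr)=\tilde O(T^{1/3}).\qquad∎$$

Theorems 3–7 together prove Theorem 1.

## 6 Examples

**Myersonian priors.** Every independent prior is Myersonian, whether or not it is regular, by Fact 2. So is every prior for which each $\Psi_i$ is nondecreasing in $c_i$ and nonincreasing in the other costs. In that case $\Phi=\Psi$ and $B^v$ is monotone. This includes affiliated priors with regular conditional distributions (cf. [12]).

**A hard prior with four profiles.** Let two providers have costs in $\{0.1,0.2\}$. Give the profile $(0.2,0.1)$ probability $0.7$, and each other profile probability $0.1$. No ironing is needed, and

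$$\Psi(0.1,0.2)=(0.1,0.3),\qquad\Psi(0.2,0.2)=(0.3,0.9).$$

This step violates condition 1 of Proposition 1, so the minimax regret is $\tilde\Theta(T^{2/3})$.

To see the withholding, let $v_1=0.4$ and let $v_2$ be near $0.7$. Provider 2 wins whenever its cost is low. When its cost is high, the auction has two reasonable choices:

- Hire provider 1 at both of its costs, with virtual surpluses $0.3$ and $0.1$.
- Hire provider 2 at $(0.1,0.2)$, with virtual surplus $v_2-0.3$. Monotonicity then forbids hiring provider 1 at $(0.2,0.2)$.

At $(0.2,0.2)$, the right decision therefore depends on whether $v_2$ exceeds $0.7$. Yet each observation of provider 2 there has virtual surplus of about $-0.2$.

**A hard smooth prior.** On $[0.1,0.4]^2$, put $y=c_1-0.1$ and $z=c_2-0.1$, and let $f\propto e^{-60yz}$. Then

$$\Psi_1=c_1+\int_0^ye^{60uz}\,du,\qquad\Psi_2=c_2+\int_0^ze^{60uy}\,du.$$

Each is increasing in its own cost, so $\Phi=\Psi$. At $c=(0.1,0.4)$, we have $\Psi=(0.1,0.7)$ and $\partial\Psi/\partial c_1=(2,2.7)$. For $v=(0.2,0.8+\eta)$ with small $\eta>0$, provider 1 can thus become the winner of $B^v$ by raising its bid. By Lemma 1, the prior is not Myersonian.

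## 7 Conclusion

Virtual costs are usually viewed as a convenient way to compute an optimal auction. Our results show that they are also necessary for learning it at the usual bandit rates. When ironed virtual costs do not describe the optimal auction, some purchase decision depends on the quality of a provider that should not be hired. For finite priors, this restores the $T^{2/3}$ barrier for all truthful mechanisms, including randomized ones.

**Future Work.** Some exact rates remain open. For finite Myersonian priors that are not strict, with arbitrary contexts, our bounds leave a gap between $\sqrt T$ and $T^{4/7}$. For continuous priors, we have proved the separations in average and bundled regret, but have not determined the exact exponents. It would also be useful to classify priors under Bayesian incentive compatibility, where correlation changes the benchmark itself.
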